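# Nonnegative PCA With Too Few Outputs Pools the Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask what the nonnegative PCA rule of Plumbley and Oja learns when it has $m$ outputs and there are $n>m$ sources. We show that an optimal network discards no source. It divides the sources into $m$ groups and outputs a weighted sum of each, and all such divisions are equally good. For identically distributed sources, and for a class that includes any combination of gamma and beta laws, every division is an asymptotically stable point of the learning ode. The case $m=n$ proves the local form of the Plumbley–Oja conjecture for these sources. If the sources share a distribution function of order $\delta^\alpha$ near zero and have finite moments, the worst-case local error has exact order $t^{-1/(\alpha b)}$, where $b$ is the size of the largest group. Finally, we construct three uncorrelated sources for which the separating solution is unstable.**

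***Index Terms*—Independent component analysis (ICA), Lyapunov function, nonnegative PCA, rate of convergence, subspace learning rule.**

## I. Introduction

In nonnegative ICA one observes an invertible linear mixture of independent nonnegative sources $s=(s_1,\dots,s_n)^T$ of unit variance. Whitening the mixture without subtracting its mean gives $z=Qs$, with $Q$ orthogonal. If the sources are *well grounded*, meaning that they take values arbitrarily close to zero, any rotation that makes $z$ nonnegative recovers them [1]. Plumbley and Oja [2] proposed to learn this rotation by the *nonnegative PCA* rule

$$\Delta W=\eta\,y^+(z-W^Ty^+)^T,\qquad y=Wz,\tag{1}$$

where $y^\pm=\max(\pm y,0)$. The rule is motivated by Xu's reconstruction error [3]

$$e=E|z-W^Ty^+|^2,\tag{2}$$

although in general it does not follow the gradient of $e$.

The matrix $W$ in [2] is square. But (1) is a rectified subspace rule [4], and the purpose of a subspace rule is to reduce dimension. So what does it learn with only $m<n$ outputs? The centered data have no preferred subspace. By analogy with other ICA rules [5], one might expect $m$ sources to be extracted and the rest ignored.

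We shall see that the optimal outputs are instead

$$y_i=\frac{\sum_{k\in B_i}\mu_ks_k}{\left(\sum_{k\in B_i}\mu_k^2\right)^{1/2}},\qquad \mu_k=Es_k,\tag{3}$$

where $B_1,\dots,B_m$ is an arbitrary partition of all the sources. These outputs are independent, nonnegative, well grounded and of unit variance, so none of these properties warns us that they are mixtures.

The harder question is whether the rule is attracted to such solutions. For $m=n$, Plumbley and Oja conjectured convergence of the associated ordinary differential equation (ode). They proved it for $n=1$, determined the relevant stationary points for $n=2$, and left open stability against perturbations that make an output negative. The stability theory of nonlinear PCA [6] requires a smooth odd nonlinearity. Later convergence results [7], [8] concern a different rule, constrained to the orthogonal group, for which the error is a Lyapunov function. The networks of [9], [10] use other objectives and one output per source. We know of no published proof of stability for the ode of (1) with $m\ge2$, and of no published rate.

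Two related static results should be credited. The link between nonnegative orthogonal factors and clustering is well known [11]. Conditions under which optimal nonnegative codes separate sources, given more neurons than sources, appear in [12].

Section II states our results and Section III gives the analysis. Section IV contains examples, including the unstable one.

## II. Algorithm and Main Results

### A. Sources and Ode

Except in Theorem 3, the sources are independent, nonnegative and of unit variance, and each has a probability density function (pdf) that is positive on some interval $(0,\delta)$. Put

$$\mu=Es,\qquad C=E\{ss^T\}=I+\mu\mu^T,\qquad \lambda=1+|\mu|^2.$$

As in [2], we work with the $m\times n$ matrix $H=WQ$. Then $y=Hs$, $e=E|s-H^Ty^+|^2$, and the ode of (1) is

$$\dot H=E\{y^+(s-H^Ty^+)^T\}.\tag{4}$$

Its right side is locally Lipschitz.

Norms and inner products are Euclidean or Frobenius unless stated otherwise. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. The letter $c$ denotes positive constants. We will sometimes impose the following conditions on each source.

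**(G) Power-law grounding.** All moments of $s_k$ are finite, and $\Pr(s_k\le\delta)\asymp\delta^{\alpha_k}$ as $\delta\to0$, where $\alpha_k>0$.

**(T) Tail condition.** For every convex Lipschitz function $\varphi$,
$$\mu_k\operatorname{Cov}(s_k,\varphi(s_k))\le E\{s_k\varphi'(s_k)\}.$$

All gamma and scaled beta laws satisfy both (Section IV-A).

### B. Pooling Matrices

Given an ordered partition of $\{1,\dots,n\}$ into nonempty sets $B_1,\dots,B_m$, let $\nu_i=(\sum_{k\in B_i}\mu_k^2)^{1/2}$. Its *pooling matrix* $P$ has entries $P_{ik}=\mu_k/\nu_i$ for $k\in B_i$ and zeros elsewhere, so that $y=Ps$ is (3). When $m=n$ these are the permutation matrices. Under (G), put

$$\alpha(B)=\sum_{k\in B}\alpha_k,\qquad \kappa=\max_i\alpha(B_i).$$

### C. Main Results

We say that $H$ *recovers* $s_k$ if some output is a positive multiple of $s_k$.

**Theorem 1:**

(a) If $m\le n$, the minimum of $e$ over all $m\times n$ matrices is $n-m$. It is attained exactly at the pooling matrices.

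(b) For any $m$, every minimizer recovers at least $n-2|m-n|$ sources. When this number is nonnegative, some minimizer recovers no more.

**Theorem 2:** Let $2\le m\le n$ and let $P$ be any pooling matrix. Suppose that the sources are identically distributed, or that they satisfy (G) and (T).

(a) $P$ is asymptotically stable for (4), and trajectories starting near $P$ have total length $O(|H(0)-P|)$.

(b) Under (G), $|H(t)-P|\lesssim t^{-1/\kappa}$, uniformly for $H(0)$ near $P$.

(c) For identically distributed sources satisfying (G), and every sufficiently small neighborhood $\mathcal U$ of $P$,
$$\sup_{H(0)\in\mathcal U}|H(t)-P|\asymp t^{-1/\kappa}\qquad(t\to\infty).$$

(d) Suppose that (G) holds and all $\alpha(B_i)$ are equal. If $H(0)=Q_0P$, with $Q_0\ne I$ orthogonal and close to $I$, then $|H(t)-P|\asymp t^{-1/\kappa}$.

*Remark:* For $m=1$ the only pooling matrix is $\mu^T/|\mu|$. Rectification is inactive near it, and the linear theory [4] applies.

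Stability does not follow from optimality. It was suggested in [2] that uncorrelated sources would serve as well as independent ones. For stability, they do not.

**Theorem 3:** There are three uncorrelated nonnegative sources of unit variance, with a continuous joint pdf that is positive on $[0,\infty)^3$, for which $H=I$ is an unstable stationary point of (4), although $e(I)=0$.

## III. Analysis

We first find the minimizers. We then split the motion near a minimizer into a fast part, governed by the linear subspace rule, and a slow part, driven by negative outputs.

### A. Minimizers of the Error

*Proof of Theorem 1:* (a) Let $\Pi_H$ be the orthogonal projector onto the row space of $H$. Since $H^Ty^+$ lies in that space,

$$e=n-\operatorname{rank}H+|\mu-\Pi_H\mu|^2+E|\Pi_Hs-H^Ty^+|^2.$$

Thus $e\ge n-m$, and pooling matrices give equality.

Conversely, equality requires that $H$ have rank $m$, that $\Pi_H\mu=\mu$, and that $y^+=(HH^T)^{-1}Hs$ almost surely. A nonzero linear form in $s$ vanishes with probability zero. Hence $y>0$ almost surely, and $HH^T=I$. Because the joint pdf is positive on a cube at the origin, $H$ is nonnegative. Its rows therefore have disjoint supports. The positive vector $\mu$ is a combination of these rows, so the supports cover all indices and each row is proportional to $\mu$ on its support.

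(b) For $m\le n$, a partition into $m$ sets has at least $2m-n$ singletons, with equality when all other sets are pairs.

For $m>n$ the minimum is zero. By continuity and homogeneity, a minimizer with rows $h_i$ satisfies

$$\sum_i h_i(h_i\cdot s)^+=s\qquad\text{for all }s\ge0.\tag{5}$$

The rows having entries of both signs lie on $r$ distinct lines $\mathbb Rw_1,\dots,\mathbb Rw_r$. Each hyperplane $w_j^\perp$ meets the open orthant. Across it, the derivative of the left side of (5) jumps by $(a_j-a_j')w_jw_j^T$, where $a_j$ and $a_j'$ are the sums of $t^2$ over rows $tw_j$ with $t>0$ and $t<0$, respectively. Thus $a_j=a_j'$, and each line carries at least two rows.

Let $G$ consist of the nonnegative rows, of which there are at most $m-2r$. Then (5) becomes

$$G^TG+M=I,\qquad M=\sum_{j=1}^ra_jw_jw_j^T.$$

Comparing ranks gives $r\le m-n$. Split the nonnegative matrix $G^TG\preceq I$ into irreducible diagonal blocks. By the Perron–Frobenius theorem, $1$ has multiplicity at most one as an eigenvalue of each block. A nonzero block of $M$ of size $b$ therefore has rank at least $\max(1,b-1)\ge b/2$. So the nonzero blocks of $M$ cover at most $2r$ indices.

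For every other index $k$, row $k$ of $G^TG$ is the $k$th unit vector. Since $G\ge0$, some row of $G$ has support exactly $\{k\}$, and $s_k$ is recovered.

For sharpness, assign the three rows $(1,1)/\sqrt2$ and $\pm(1,-1)/\sqrt2$ to each of $m-n$ disjoint pairs of sources, and one unit row to each remaining source. ∎

### B. Fast Motion

Fix a pooling matrix $P$ and put $X=H-P$, $P_\perp=I-P^TP$ and $K=I+\nu\nu^T$. Then

$$PP^T=I,\quad P\mu=\nu,\quad P^T\nu=\mu,\quad PC=KP,\quad P_\perp C=P_\perp.$$

Estimates are understood to hold for $X$ small, and time derivatives of Lipschitz functions are taken almost everywhere. Lemmas 1–3 require only that the sources be uncorrelated, rather than independent.

Let $N=E\{y^-s^T\}$, a nonnegative matrix. Substituting $y^+=y+y^-$ in (4) gives $\dot H=F+R$, where

$$F=HC(I-H^TH),\qquad R=N(I-H^TH)-HN^TH-E\{y^-(y^-)^T\}H.$$

Since $E|y^-|^2=-\langle H,N\rangle\le|X||N|$, we have

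$$R=NP_\perp-PN^TP+O(|X||N|).\tag{6}$$

Put $S=HH^T-I$, $u=\mu-H^TH\mu$, and

$$\rho^2=|S|^2+2|u|^2+(\mu\cdot u)^2.$$

Up to constants, this is the known potential of the linear subspace flow [13].

**Lemma 1:** We have $|F|\asymp\rho\lesssim|X|$, and

$$|\dot H|\lesssim\rho+|N|,\qquad \dot\rho\le-c\rho+O(|N|).$$

*Proof:* The identities $F=-SH+H\mu u^T$ and $FH^T=-HCH^TS$ give $|F|\asymp|S|+|u|\asymp\rho$, because $HCH^T$ is close to $K$ and $H\mu$ is close to $\nu$. The function $\rho$ is Lipschitz and vanishes at $P$, and the bound on $\dot H$ follows from (6). Expanding the trace shows that

$$\rho^2=\operatorname{tr}\{[C(I-H^TH)]^2\}-(n-m),\qquad \nabla\rho^2=-4FC.$$

Hence $d\rho^2/dt\le-4|F|^2+O(|F||N|)$. ∎

### C. Slow Motion

The slow directions form the space

$$T=\{AP+Z:\ A^T=-A,\ ZP^T=0,\ Z^T\nu=0\}.$$

For an $m\times n$ matrix $Y$, write $Y_i$ for row $i$. Write $Y_i'$ for its *crosstalk*, obtained by setting the entries in $B_i$ to zero. Let $N_s$ and $N_a$ be the symmetric and skew parts of $NP^T$, and define a linear map into $T$ by

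$$\Phi(N)=\left(N_a+\frac{\nu\nu^TN_s-N_s\nu\nu^T}{1+\lambda}\right)P+\left(I-\frac{\nu\nu^T}{|\nu|^2}\right)NP_\perp.\tag{7}$$

**Lemma 2:** There is a quadratic map $H\mapsto\xi\in T$ such that

$$\xi=X+O(|X|^2+\rho),\qquad \xi_i'=X_i'+O(|X||X_i'|+\rho),\tag{8}$$

$$\dot\xi=\Phi(N)+O\big(|X|(\rho+|N|)\big).\tag{9}$$

*Proof:* The space $T$ is the kernel of $\mathcal LY=(YP^T+PY^T,\ P_\perp Y^T\nu)$. With $v=P_\perp X^TX\mu$, we have

$$\mathcal LX=(S-XX^T,\ -P_\perp u-v).$$

Set $\Gamma_{ii}=\frac12|X_i|^2$ and $\Gamma_{il}=X_i'\cdot(X_l-\frac12X_l')$ for $l\neq i$. Since $X_i-X_i'$ and $X_l-X_l'$ have disjoint supports, $\Gamma+\Gamma^T=XX^T$. Let $\Theta_{ik}=v_k/\nu_i$ for $k\in B_i$, and zero otherwise. Since $Pv=0$, we have $\mathcal L\Theta=(0,v)$. Therefore

$$\mathcal L(X+\Gamma P+\Theta)=(S,-P_\perp u)=O(\rho).$$

Let $\Pi$ be the projector onto $T$ that is orthogonal for the inner product $\langle YC,\tilde Y\rangle$, and define $\xi=\Pi(X+\Gamma P+\Theta)$. Then $\xi=X+\Gamma P+\Theta+O(\rho)$, which gives (8). Also $\dot\xi=\Pi\dot H+O(|X||\dot H|)$.

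At $H=P$, the derivatives of $S$ and $u$ along any $Y\in T$ vanish. Hence $\langle\nabla\rho^2,Y\rangle=O(\rho|X||Y|)$, that is, $\Pi F=O(\rho|X|)$.

By (6), it remains to show that $\Pi(NP_\perp-PN^TP)=\Phi(N)$. With $\Omega=\nu\nu^TN_s-N_s\nu\nu^T$,

$$\big(NP_\perp-PN^TP-\Phi(N)\big)C=-\left(N_s+\frac{\Omega}{1+\lambda}\right)KP+\frac{\nu\nu^T}{|\nu|^2}NP_\perp.$$

Since $\Omega K+K\Omega=(1+\lambda)\Omega$, the matrix $(N_s+\Omega/(1+\lambda))K$ is symmetric. Both terms on the right are thus orthogonal to $T$. ∎

The term containing $N_s$ in (7) is absent from gradient descent on the orthogonal group. It couples all the outputs, and it causes the instability in Theorem 3. We now choose an inner product in which the outputs can be examined one at a time.

Let $q=m$ or $q=m-1$. The second choice is needed only for Theorem 2(c). For $i\le q$, put

$$D_i=\bigcup_{l\le q,\ l\ne i}B_l,\qquad L_iY=(Y_{ik})_{k\in D_i}.$$

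Obtain $\hat\nu$ and $\hat A$ from $\nu$ and $A$ by setting to zero all entries with an index above $q$. For $Y=AP+Z\in T$ let $\hat Y=\hat AP+Z$, and note that $L_i\hat Y=L_iY$. Give the space $\hat T=\{\hat Y:Y\in T\}$ the inner product

$$(Y,\tilde Y)=\langle Y,\tilde Y\rangle-\ell^{-1}(Y\mu)\cdot(\tilde Y\mu),\qquad \ell=\tfrac12(1+\lambda+|\hat\nu|^2).$$

This is positive definite, since $Y\mu=A\hat\nu$ on $\hat T$ and $\ell>|\hat\nu|^2$. When $q=m$ we have $\ell=\lambda$. Let $L_i^*$ be the adjoint of $L_i$ on this space.

**Lemma 3:** Let $N$ be any matrix supported on $\{(i,k):i\le q,\ k\in D_i\}$, and let $f_i=L_iN$. Then

$$\widehat{\Phi(N)}=\sum_{i\le q}L_i^*g_i,\qquad g_i=f_i-\ell^{-1}(\mu_{D_i}\cdot f_i)\mu_{D_i}.$$

*Proof:* Let $Y=AP+Z\in\hat T$ and $a=Y\mu=A\hat\nu$, so that $a\cdot\hat\nu=0$. The matrices $N_s$ and $N_a$ vanish outside their leading $q\times q$ blocks. From (7),

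$$\langle Y,\widehat{\Phi(N)}\rangle=\langle Y,N\rangle-\frac{2\,a\cdot N_s\hat\nu}{1+\lambda},\qquad a\cdot\widehat{\Phi(N)}\mu=a\cdot N_a\hat\nu-\frac{|\hat\nu|^2\,a\cdot N_s\hat\nu}{1+\lambda}.$$

Using $2\ell-|\hat\nu|^2=1+\lambda$ and $(N_a+N_s)\hat\nu=N\mu$, we get

$$(Y,\widehat{\Phi(N)})=\langle Y,N\rangle-\ell^{-1}a\cdot N\mu.$$

The block $B_l$ contributes $A_{il}\nu_l$ to $a_i$, and this is zero if $l=i$ or $l>q$. Hence $a_i=L_iY\cdot\mu_{D_i}$, and the right side equals $\sum_iL_iY\cdot g_i$. ∎

### D. A Single Output

We next show that $g_i$ opposes the crosstalk of output $i$, at an angle bounded away from a right angle.

Fix a nonempty proper index set $D$ and a number $\ell>|\mu_D|^2$. Consider a row $h$ with $0<h_k\le2$ for $k\notin D$, and with $x=h_D$ of norm at most one. Put

$$f=E\{(h\cdot s)^-s_D\},\qquad g=f-\ell^{-1}(\mu_D\cdot f)\mu_D,$$

so that $|g|\asymp|f|$. Write $h\cdot s=U-w$, where $w=-x\cdot s_D$ and $U\ge0$ is independent of $s_D$. Then

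$$f=E\{\psi(w)s_D\},\qquad \psi(t)=E(t-U)^+=\int_0^{t^+}\Pr(U\le v)\,dv.$$

The function $\psi$ is convex, nondecreasing, and zero for $t\le0$. For $t>0$ it is at least $\psi_0(t)=E(t-2\sum_ks_k)^+>0$.

Suppose that (G) holds and that $h_k\ge\beta$ on a set $B$ disjoint from $D$. Independence gives $\Pr(U\le v)\lesssim(v/\beta)^{\alpha(B)}$ for all $v>0$, and $\Pr(U\le v)\gtrsim v^{\alpha(D^c)}$ for $v\le1$. Consequently

$$|f|\lesssim\beta^{-\alpha(B)}|x|^{1+\alpha(B)},\qquad \psi(t)\gtrsim t^{1+\alpha(D^c)}\quad(0\le t\le1).\tag{10}$$

**Lemma 4:** The following hold with constants independent of $h$.

(a) For fixed $\epsilon>0$, if $|x^-|\ge\epsilon|x|$ then $|f|\gtrsim\psi(c|x|)$.

(b) For identically distributed sources, $x\cdot g\le-c|x||g|$. The same holds under (G) and (T), provided that $\ell=\lambda$ and the entries of $h$ outside $D$ have a fixed positive lower bound.

*Proof:* Assume $x\ne0$. Put $r=E\psi(w)$ and $d=-x\cdot f=E\{w\psi(w)\}\ge0$.

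(a) If $x$ has a negative entry, $w^+$ is nonconstant by well-groundedness. Compactness and homogeneity give $Ew^+\asymp|x|$ and $\operatorname{Var}w^+\asymp|x|^2$ on the cone $|x^-|\ge\epsilon|x|$. Both $t$ and $\psi(t)/t$ are nondecreasing for $t>0$. Chebyshev's association inequality, under the law weighted by $w^+$, yields

$$d\ge r\,\frac{E(w^+)^2}{Ew^+}\ge r\,(Ew^++c|x|).\tag{11}$$

Since $d\le|x||f|$, Jensen's inequality now gives $|f|\gtrsim r\ge\psi(Ew^+)\ge\psi(c|x|)$.

(b) We have $\mu_D\cdot f\asymp|f|$ and

$$-x\cdot g=d-\ell^{-1}(Ew)(\mu_D\cdot f).\tag{12}$$

Choose $\epsilon$ so small that $|x^-|<\epsilon|x|$ implies $Ew\le-c|x|$. For such $x$, (12) proves the claim. We may therefore assume that $|x^-|\ge\epsilon|x|$ and use (11).

Suppose first that the sources are identically distributed. Exchanging $s_k$ and $s_l$ changes $w$ into $\tilde w$, where $w-\tilde w=(x_l-x_k)(s_k-s_l)$. If $x_k\le x_l$, then

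$$2(f_k-f_l)=E\{(\psi(w)-\psi(\tilde w))(s_k-s_l)\}\ge0.$$

Thus $-x$ and $f$ are similarly ordered, and Chebyshev's sum inequality gives $d\ge(Ew)(\mu_D\cdot f)/|\mu_D|^2$. By (12),

$$-x\cdot g\ge(1-|\mu_D|^2/\ell)\,d.$$

The most negative entry of $x$ is paired with the largest entry of $f$. Whenever $x_l>0$, $\psi(w)$ is nonincreasing in $s_l$, so $f_l\le\mu_lr$. These two facts give $d\ge c|x||f|-O(|x|r)$. Since $|x|r\lesssim d$ by (11), we obtain $d\gtrsim|x||f|$, as required.

Suppose instead that (G) and (T) hold. The function $\varphi(s)=(h\cdot s)^-$ is convex, Lipschitz and homogeneous of degree one. Apply (T) to each coordinate with the others fixed, and add:

$$E\{(\mu\cdot s)\varphi\}-|\mu|^2r\le E\{s\cdot\nabla\varphi\}=r.$$

Hence $\mu_D\cdot f\le\lambda r$. By (11) and (12), $-x\cdot g\ge d-rEw^+\ge c|x|r$. Finally, $r\ge\psi(c|x|)\gtrsim|f|$ by (10) with $B=D^c$. ∎

### E. A Lyapunov Function

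By (10), different outputs can exert forces of very different orders. In the derivative of a quadratic Lyapunov function, the error term from a strong output could overwhelm the contribution of a weak one. We need a function that decreases in proportion to the total force. Our construction is in the spirit of the path-length bounds for iterated projections in [14], which also exploit a hierarchy of intersections of subspaces.

**Lemma 5:** Let $L_1,\dots,L_q$ be linear maps from a finite-dimensional inner product space into Euclidean spaces, and let $\gamma>0$. There is a Lipschitz function $V(\xi)\asymp\sum_i|L_i\xi|$ with the following property. Suppose that, for each $i$, either $g_i=0$, or $L_i\xi\neq0$ and $L_i\xi\cdot g_i\le-\gamma|L_i\xi||g_i|$. Then for every $\zeta$, the one-sided derivative of $V$ at $\xi$ in the direction $\sum_iL_i^*g_i+\zeta$ is at most

$$-\sum_i|g_i|+O(|\zeta|).$$

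*Proof:* For $J\subseteq\{1,\dots,q\}$, let $d_J(\xi)$ be the distance from $\xi$ to $\bigcap_{i\in J}\ker L_i$, with $d_\emptyset=0$. Seminorms with the same kernel are equivalent, so there is an $M\ge2$ such that

$$d_{J\cup\{j\}}(\xi)\le\tfrac M2\big(d_J(\xi)+|L_j\xi|\big)\quad\text{for all }J,j,\xi.\tag{13}$$

For a large constant $\Lambda$, define

$$V(\xi)=\sum_{I\subseteq\{1,\dots,q\}}\Lambda^{|I|}\min_{J\supseteq I}M^{-|J|}d_J(\xi).$$

This is Lipschitz and comparable to $d_{\{1,\dots,q\}}$.

At the given point $\xi$, choose a minimizing set $J(I)$ for each $I$. Freezing these choices produces a seminorm that majorizes $V$ and equals it at $\xi$. The directional derivative of a seminorm is subadditive in the direction. It therefore suffices to show that this seminorm has derivative at most $-|g_j|$ along each $L_j^*g_j$ with $g_j\ne0$.

If $j\in J$, then $d_J(\xi)>0$, and the derivative of $d_J$ along $L_j^*g_j$ is

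$$\frac{L_j\xi\cdot g_j}{d_J(\xi)}\le-\gamma|g_j|\frac{|L_j\xi|}{d_J(\xi)}.\tag{14}$$

So only terms with $j\notin J(I)$ can increase. We may take $J(\emptyset)=\emptyset$, so at least one such $I$ exists. Let $I_0$ be one of largest size $k$. Together these terms have derivative at most $2^q\Lambda^k\|L_j\||g_j|$.

Put $I_1=J(I_0)\cup\{j\}$, which has size at least $k+1$. Minimality of $J(I_0)$ gives $d_{J(I_0)}\le d_{I_1}/M$, so (13) gives $d_{I_1}\le M|L_j\xi|$. Minimality of $J(I_1)$ then gives $d_{J(I_1)}\le M^q|L_j\xi|$. By (14), the term indexed by $I_1$ has derivative at most $-\gamma\Lambda^{k+1}M^{-2q}|g_j|$. A sufficiently large $\Lambda$ completes the proof. ∎

### F. Stability and Rate

*Proof of Theorem 2:* We first derive an inequality for use with both values of $q$, taking $q=m-1$ only for identically distributed sources. Suppose that $H$ is near $P$ and that

$$H_{ik}>0\qquad(i\le q,\ k\notin D_i).\tag{15}$$

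This is automatic when $q=m$. Let $f_i=L_iN$. From $H_i\cdot N_i\le0$ and $y_i^-\le|L_iH||s|$ we obtain

$$\sum_{k\notin D_i}H_{ik}N_{ik}\le|L_iH||f_i|,\tag{16}$$

$$|N_i|\le|L_iH|\,E\{|s|^2\,\mathbf 1(y_i<0)\}=o(|L_iH|)\quad\text{as }H\to P.\tag{17}$$

The last step uses dominated convergence and the fact that $P_i\cdot s>0$ almost surely.

Call row $i\le q$ *resolved* if $|L_i\xi-L_iH|<\theta|L_iH|$. For a small fixed $\theta$, Lemma 4(b) shows that every resolved row satisfies the hypothesis of Lemma 5 at $\hat\xi$, with a fixed $\gamma$. Let $\tilde N$ retain the entries $f_i$ of the resolved rows and be zero elsewhere. Apply (9), Lemma 3 to $\tilde N$, and Lemma 5:

$$\frac{d}{dt}V(\hat\xi)\le-c|\tilde N|+O\big(|N-\tilde N|+|X|(\rho+|N|)\big).$$

(If $q=1$, take $V=0$ and $\tilde N=0$.) By Lemma 1, for a small fixed $\sigma>0$ the function $\mathcal J=V(\hat\xi)+\sigma\rho$ satisfies

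$$\dot{\mathcal J}\le-c(\rho+|N|)+O(|N-\tilde N|).\tag{18}$$

(a) Take $q=m$. By (8), an unresolved row has $|L_iH|\lesssim\rho$, so $|N_i|=o(\rho)$ by (17). By (16), the entries of $N_i$ outside $D_i$ are $O(|X||N|)$. Thus $|N-\tilde N|=o(\rho+|N|)$, and

$$\dot{\mathcal J}\le-c(\rho+|N|).\tag{19}$$

Next, every nonzero $Y=AP+Z\in T$ has a negative crosstalk entry. Otherwise $A_{il}=Y_i\cdot P_l\ge0$ for all $i\ne l$. Skew symmetry then forces $A=0$, so all crosstalk vanishes, and $Z^T\nu=0$ forces $Y=0$. By compactness, $|\xi|\lesssim\max_i|(L_i\xi)^-|$. Together with (8), this gives

$$\mathcal J\asymp|X|,\qquad |X|\lesssim\rho+\max_i|(L_iH)^-|.$$

The first relation, (19) and Lemma 1 prove stability and the length bound. By the second, either $\rho\gtrsim|X|$, or some row has $|(L_iH)^-|\gtrsim|X|$. In either case Lemma 4(a) gives $\rho+|N|\gtrsim\psi_0(c|X|)$. Hence $\mathcal J\to0$.

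(b) Under (G), the same alternative and (10) give $\rho+|N|\gtrsim|X|^{1+\kappa}$. Thus $\dot{\mathcal J}\le-c\mathcal J^{1+\kappa}$, which integrates to the claim. We also record that (10) and (16) give

$$|N_i|\lesssim|X|^{1+\alpha(B_i)}.\tag{20}$$

(c) Only the lower bound remains. Order the blocks so that $\alpha(B_m)=\kappa$, and take $q=m-1$. Let $A_0$ have entries $(A_0)_{im}=1=-(A_0)_{mi}$ for $i<m$, and zeros elsewhere. Start at $H(0)=\exp(\epsilon A_0)P$. Then $\rho(0)=0$ and $\mathcal J(0)=O(\epsilon^2)$.

Let $t_*\le\infty$ be the first time at which $|H-H(0)|=\delta\epsilon$. For small $\delta$ and $\epsilon$, the following hold before $t_*$, with constants independent of both:

- $|X|\asymp\epsilon$;
- the entries in (15) are at least $c\epsilon$;
- $|L_iH|\lesssim(\delta+\epsilon)\epsilon$ for $i<m$.

We estimate $N-\tilde N$. Row $m$ contributes $O(\epsilon^{1+\kappa})$ by (20). In the other rows, the entries outside $D_i$ contribute $O((\delta+\epsilon)|N|)$ by (16). An unresolved row has $|L_iH|\lesssim\epsilon^2+\rho$ by (8). If $\rho\ge\epsilon^2$, it contributes $o(\rho)$ by (17). Otherwise (10), with $B=B_m$ and $\beta\asymp\epsilon$, gives $|f_i|\lesssim\epsilon^{2+\kappa}$.

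Fix $\delta$ sufficiently small. For all small $\epsilon$, (18) and Lemma 1 now give

$$\dot{\mathcal J}\le-c|\dot H|+O(\epsilon^{1+\kappa})\qquad(t<t_*).$$

If $t_*$ is finite, integration yields $\delta\epsilon\lesssim\epsilon^2+\epsilon^{1+\kappa}t_*$. Hence $t_*\gtrsim\epsilon^{-\kappa}$. For large $t$, choose $\epsilon$ to be a small constant times $t^{-1/\kappa}$. Then $t<t_*$, and $|X(t)|\gtrsim t^{-1/\kappa}$.

(d) By uniqueness, $X(t)$ never vanishes. Put $\omega=\rho/|X|^{1+\kappa}$, so that $\omega(0)=0$. Lemma 1 and (20) give $|\dot X|\lesssim(1+\omega)|X|^{1+\kappa}$ and

$$\dot\omega\le-c\omega+O\big(1+\omega(1+\omega)|X|^\kappa\big).$$

By (a), $|X|$ stays as small as we wish, so $\omega$ stays bounded. Therefore $|X|^{-\kappa}$ has bounded derivative, which gives the lower bound. The upper bound is (b). ∎

## IV. Examples

### A. Gamma and Beta Sources

For a scalar source $s$ with pdf $p$, mean $\mu$ and unit variance, the Stein kernel is $\tau(t)=p(t)^{-1}\int_t^\infty(v-\mu)p(v)\,dv$. For a gamma law $\tau(t)\propto t$, and for a beta law on $[0,L]$, $\tau(t)\propto t(L-t)$. Integration by parts gives $\operatorname{Cov}(s,\varphi(s))=E\{\tau(s)\varphi'(s)\}$ and $E\tau(s)=1$.

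In both cases $\tau(t)/t$ is nonincreasing, while $\varphi'$ is nondecreasing for convex $\varphi$. Chebyshev's inequality under the law weighted by $s$ gives $\mu E\{\tau\varphi'\}\le E\{s\varphi'\}$, which is (T). Condition (G) holds with $\alpha$ equal to the first shape parameter. Theorem 2 therefore covers any combination of these laws.

The uniform sources simulated in [2] have $\alpha=1$. For every $n$, a square network started at an orthogonal matrix near, but not at, a permutation has error of exact order $1/t$. This is consistent with the slow removal of crosstalk reported there. With ten such sources and two outputs, there are $1022$ stable optima. Their worst-case local rates range from $t^{-1/5}$, for equal groups, to $t^{-1/9}$, when one source is isolated.

### B. Uncorrelated Sources

*Proof of Theorem 3:* Let $b$ be a nonzero continuous function supported in $[1,2]$, with $0\le b\le1$. Given $\Lambda>0$, choose a continuous $\phi$ on $[0,\infty)$, vanishing beyond $2$, with

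$$\phi(0)=1,\qquad \phi>-e^{-12}/\Lambda,\qquad \int_0^\infty t^j\phi(t)\,dt=0\quad(j=0,1,2).$$

To obtain it, take a narrow nonnegative spike at zero and cancel its three moments by a small correction in $[1,2]$. On the orthant, define

$$p(s)=e^{-s_1-s_2-s_3}+\Lambda\,b(s_1)\big[\phi(s_2)b(s_3-6)+b(s_2-6)\phi(s_3)\big].$$

The two added terms have disjoint supports, contained in $\{s_1+s_2+s_3\le12\}$, so $p>0$. They change no moment of order at most two. Thus $p$ is a pdf with mean $(1,1,1)^T$ and identity covariance.

For $k=1,3$, put $M_k=\iint s_1^2s_k\,p(s_1,0,s_3)\,ds_1ds_3$. Since $s_3-3s_1\ge1$ on the support of $b(s_1)b(s_3-6)$, we can fix $\Lambda$ so that $M_3>3M_1$.

Apply Lemmas 1 and 2 with $P=I$ and $\lambda=4$. Both (4) and the map $\xi$ commute with exchanging indices 2 and 3 in rows and columns together. Restrict to matrices fixed by this exchange. Then $\xi$ is skew, with $\xi_{23}=0$ and $\xi_{12}=\xi_{13}=a$.

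Consider the region near $I$ where $0<a\le\delta$ and $\rho\le\delta a$. There $X=\xi+O(\delta a)$. For small $\delta$ the first row of $H$ is positive, so $N_1=0$. Also,

$$y_2=(1+O(a))s_2-a\big[(1+O(\delta))s_1+O(\delta)s_3\big].$$

Substituting $s_2=av$ and using dominated convergence gives $N_{22}=O(a^3)$ and $N_{2k}=\frac12a^2(M_k+o(1))$ for $k=1,3$, as $\delta\to0$. Row 3 follows by symmetry. Now (7) and (9) give

$$\dot a=\tfrac15(N_{23}-3N_{21})+O(\delta a^2)=\tfrac1{10}\big(M_3-3M_1+o(1)\big)a^2.$$

Fix $\delta$ so that $\dot a\ge ca^2$. Since $\dot\rho\le-c\rho+O(a^2)$, there is an $a_0\in(0,\delta]$ such that no trajectory leaves through $\rho=\delta a$ while $a\le a_0$. Orthogonal matrices with the stated symmetry and with $a>0$ exist arbitrarily close to $I$, and they have $\rho=0$. From each of them the trajectory reaches $a=a_0$. Hence $I$ is unstable. ∎

## V. Discussion

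Pooling arises because whitening keeps the mean. The mean is the only distinguished direction of $C$, so every optimal subspace must contain it. Nonnegative orthonormal rows have disjoint supports, and they can span the mean only by sharing out all the sources. This presumes that whitening retains all $n$ dimensions.

Theorem 2 is local and concerns the ode. It does not say which partition is reached from a distant start, or whether one is reached at all. We have not treated finite samples or sources with an atom at zero. We also do not know whether independence alone implies stability. Theorem 3 shows that a proof would have to use more than second moments.

## VI. Conclusion

With too few outputs, the optima of nonnegative PCA correspond to the ordered partitions of the sources. For two broad classes of sources all of them attract the learning ode, as do the separating solutions of the square network. For identically distributed sources with power-law grounding, the exact worst-case local rate is set by the largest group and by the behavior of the source law near zero. If independence is weakened to uncorrelatedness, even the separating solution can be unstable.
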